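\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Pout}{P_{\rm out}}
\newcommand{\RIT}{R_{\rm IT}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}
\title{The exact large-section threshold and spectral criterion of rotationally invariant sparse superposition codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Fu, Barbier and Hou predicted that sparse superposition codes with rotationally invariant coding matrices reach the capacity of a memoryless channel exactly when the spectrum is asymptotically flat, and that they have no error floor on binary input channels. We correct the first prediction and prove the second. For every spectrum bounded away from $0$ and $\infty$, and every memoryless channel obeying a mild growth condition, we prove an explicit formula for the large-section threshold under exhaustive decoding. Let $Y$ be the output for a standard Gaussian input $Z$. Flatness is necessary for reaching $I(Z;Y)$ if and only if $\E[Z|Y]\not\equiv0$. On the other channels every spectrum of mean one supported within $1/\sqrt5$ of $1$ reaches it. For channels fed through a finite quantizer we also show, at every section size, that logarithmically many matrix-vector products correct any estimate with a small enough constant fraction of wrong sections. On such channels the block error probability therefore vanishes below the threshold, at a large fixed section size and without an outer code.
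\end{abstract}

\section{Introduction}
Sparse superposition (SS) codes achieve the capacity of the additive white Gaussian noise (AWGN) channel under least squares decoding \cite{JB} and under approximate message-passing \cite{RGV,BK}. They were extended to general memoryless channels in \cite{BDM,BBD}, and a rigorous analysis for spatially coupled Gaussian matrices appears in \cite{LXH}. Rotationally invariant coding matrices were introduced for the AWGN channel in \cite{HLFB} and for memoryless channels in \cite{LFBH}. The latter paper makes two predictions from the replica method. The first is a \emph{spectral criterion}: on any memoryless channel, the code is capacity-achieving for large sections if and only if its spectrum becomes flat. The second is that binary input channels have \emph{no error floor}, whatever the spectrum and the section size. For the AWGN channel the predicted threshold is known to be achievable \cite{Xu}; see also \cite{SCVAMP}. The extension to other channels is listed as open in both of these works.

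We determine the threshold for all spectra and channels satisfying (H1) and (H2) below. The formula yields the true criterion, which is an inequality between a function of the channel and a function of the spectrum. It reduces to flatness for the AWGN channel and for the three sign-quantized channels of \cite{LFBH}. In general it does not, so \emph{the predicted criterion is false as stated}, and we identify exactly the channels on which it fails. Over a finite input alphabet, a suitable quantizer makes any spectrum in our class achieve the Shannon capacity. We prove the second prediction in an algorithmic form: a sufficiently accurate estimate can be made exact in polynomial time.

The proof passes through the mutual information of a Gaussian vector with rotationally invariant covariance. Formulas of this type were predicted in \cite{Kab,TK}. They have been proved for i.i.d.\ matrices \cite{BKMMZ}, for matrices having an i.i.d.\ Gaussian factor \cite{BMMK,MLKZ}, and for the linear model at high temperature \cite{LFSW}. Our argument varies the spectrum itself, in the spirit of adaptive interpolation \cite{BM} and of the Hamilton--Jacobi method \cite{Mou}. The special role of channels with $\E[Z|Y]=0$ is familiar from weak recovery in phase retrieval \cite{MLKZ}. Non-monotone quantizers were proposed for coding, with a replica analysis, in \cite{CMO}.

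We now fix the setting; information is measured in nats. The \emph{message} $x\in\mathbb{R}^N$, $N=LB$, consists of $L$ independent \emph{sections}, each a uniformly chosen standard basis vector of $\mathbb{R}^B$. The \emph{codeword} is $z=Ax\in\mathbb{R}^M$, and $L\ln B/M\to R>0$ as $L\to\infty$ at fixed $B$. The \emph{coding matrix} $A$ has deterministic singular values and independent Haar bases $U\in\mathcal{O}(M)$, $V\in\mathcal{O}(N)$ of singular vectors. Random singular values independent of $U,V$ are handled by conditioning. We put $\Sigma=B^{-1}AA^\intercal$. The receiver knows $A$ and observes conditionally independent outputs $y_\mu\sim\Pout(\cdot|z_\mu)$ in a standard Borel space. Probabilities are over $x$, $A$ and the channel.

Let $Z\sim\cN(0,1)$, $Y\sim\Pout(\cdot|Z)$ and $C=I(Z;Y)$. This is the quantity called capacity in \cite{LFBH}. If $\Pout(\cdot|z)=W(\cdot|\pi(z))$ for a physical channel $W$ and a quantizer $\pi$, then $C$ is the Shannon capacity of $W$ whenever $\pi(Z)$ has an optimal input law. We use three hypotheses.
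\begin{itemize}
\item (H1) For all large $B$, the eigenvalues of $\Sigma$ lie in a fixed interval $[1/K,K]$, and their empirical law tends as $L\to\infty$ to a law $\rho_B$ of mean one. Moreover $\rho_B\to\rho$ weakly as $B\to\infty$.
\item (H2) $D(\Pout(\cdot|z)\|P_Y)\le c(1+z^2)$ for some $c$ and almost all $z$.
\item (J) For some $z_0$ and $a>0$, the law $\Pout(\cdot|z)$ equals $W_-$ on $(z_0-a,z_0)$ and $W_+\neq W_-$ on $(z_0,z_0+a)$.
\end{itemize}
Hypothesis (H2) holds for the AWGN channel and whenever the input or output alphabet is finite. The jump condition (J) holds whenever $\pi$ has finitely many steps and $C>0$. It is needed only for exact recovery.

For $q\in[0,1)$ write $Z=\sqrt q\,G+\sqrt{1-q}\,G'$ with independent standard Gaussians $G,G'$, and define
\begin{align}
\Gamma(q)&:=I(G;Y),\nonumber\\
F_\rho(q)&:=\max_{u\in[0,1]}\frac12\int\ln\frac{1+u(\lambda-1)}{1-uq}\,\rho(d\lambda),\nonumber\\
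\RIT(\rho)&:=C-\sup_{q\in[0,1)}\{\Gamma(q)-F_\rho(q)\}.\label{RIT}
\end{align}
We will show that \eqref{RIT} is the threshold of the code. The integrand has $\lambda$-derivative at most $K$, so $\RIT$ is Lipschitz in $\rho$ for the Wasserstein distance.

\section{A two-stage decoder for SS codes}\label{sec:dec}
Call a channel \emph{regular} if its output alphabet is finite and all its transition probabilities are at least some $w_0>0$. No continuity in $z$ is required. For such a channel let $p(y|\omega,\Sigma)$ be the output law when $z\sim\cN(\omega,\Sigma)$. For this input, write $\sH(\omega,\Sigma)=H(y)$ and $\sI(\omega,\Sigma)=I(z;y)$.

The first stage is an exhaustive threshold decoder of the kind used for multiple access and support recovery \cite{SC}. It runs on a regular degraded version of the channel. For $T\subset\{1,\dots,L\}$ let $x_T$ be $x$ with the sections outside $T$ set to zero. Put $\theta=|T|/L$ and, for a candidate message $x'$,
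\begin{equation}\label{idens}
\imath_T(x'):=\ln\frac{\Pout(y|Ax')}{p(y|Ax'_{T^c},\theta\Sigma)}.
\end{equation}
Given $\delta>0$ and $R'>R$, the decoder returns any $x'$ with $\imath_T(x')\ge\theta MR'$ for all $T$ such that $\theta\ge\delta$. It returns an arbitrary message if there is none.

The second stage, Algorithm~\ref{alg}, uses the original outputs and requires (J). Choose a bounded function $\phi$ with mean $\pm1$ under $W_\pm$; an affine function of an indicator will do. Let $\varphi$ be the standard normal density and $M'=\lfloor M/2\rfloor$. The algorithm resembles binary iterative hard thresholding \cite{JLBB,MM}. To cope with channel noise it looks only at symbols predicted to lie in a shrinking window around the jump.

\begin{algorithm}[t]
\caption{Correction of the remaining sections}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $y$, a message $\hat x$, parameters $\delta,\epsilon$
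\FOR{$j=\lceil\log_2(\delta L)\rceil,\dots,1,0$}
\STATE $\theta=2^j/L$, \ $h=\sqrt\theta/\epsilon$
\STATE $g_\mu=\phi(y_\mu)\,1\{\mu\le M',\ |[A\hat x]_\mu-z_0|\le h\}$
\STATE $r=\hat x+\frac{L}{2\varphi(z_0)M'}A^\intercal g$
\STATE In each section of $\hat x$, move the $1$ to a largest entry of $r$
\ENDFOR
\STATE Return $\hat x$.
\end{algorithmic}
\end{algorithm}

\section{Asymptotic analysis for Gaussian codewords}
This section proves the following formula.

\begin{theorem}\label{res:gauss}
Let the channel be regular. Let $\Sigma=U\Lambda U^\intercal$, where $U$ is Haar and the diagonal matrix $\Lambda$ has entries in $[1/K,K]$ whose empirical law tends to a law $\rho$ of mean one. Then $M^{-1}\sI(0,\Sigma)\to\RIT(\rho)$ in probability.
\end{theorem}

\subsection{A concave potential function}
We start with continuity and concentration. Part (a) below uses the coupling argument of \cite{PW}.

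\begin{lemma}\label{lem:reg}
Let the channel be regular, let $\Sigma,\Sigma'$ have spectra in $[1/\kappa,\kappa]$, and let $0\preceq\Omega\preceq\kappa I$. There is $c=c(\kappa,w_0)$ such that:

(a) $\sH$ and $\sI$ differ by at most $c\sqrt M(\|\omega-\omega'\|+\|\Sigma-\Sigma'\|_F)$ between $(\omega,\Sigma)$ and $(\omega',\Sigma')$.

(b) If $\omega\sim\cN(0,\Omega)$ and $z\sim\cN(\omega,\Sigma)$, each of $\ln\Pout(y|z)$ and $\ln p(y|\omega,\Sigma)$ deviates from its mean by more than $t$ with probability at most $4e^{-t^2/(cM)}$.

(c) If $\Sigma$ and $\Omega$ are fixed diagonal matrices conjugated by the same Haar $U$, the two means in (b), as functions of $U$, have variance at most $c$.
\end{lemma}

\begin{proof}
Let $\tau^2=1/(2\kappa)$ and write $z=v+\tau\zeta'$ with $v=\omega+(\Sigma-\tau^2I)^{1/2}\zeta$, where $\zeta,\zeta'$ are standard Gaussian. Given $v$, the pairs $(z_\mu,y_\mu)$ are independent, and the law of each is $\tau^{-1}$-Lipschitz in $v_\mu$ for total variation. Changing one pair changes either logarithm in (b) by at most $\ln(1/w_0)$.

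(a) Use the same $\zeta$ in both models. The square root is Lipschitz in Frobenius norm on the matrices involved. So the models can be coupled with at most $c\sqrt M(\|\omega-\omega'\|+\|\Sigma-\Sigma'\|_F)$ differing pairs on average. This controls $\sH-\sI=-\E\ln\Pout(y|z)$. For $\sH$, combine the coupling with $H(y')\le-\E\ln p(y'|\omega,\Sigma)$ and the symmetric inequality.

(b) The function $t\mapsto\ln\E\Pout(y_\mu|t+\tau\zeta'_\mu)$ is $(\tau w_0)^{-1}$-Lipschitz. Hence $\ln p(y|\omega,\Sigma)$ is $c$-Lipschitz in $\omega$ for the $\ell_1$ norm. The conditional means given $(\omega,\zeta)$ are thus $c\sqrt M$-Lipschitz functions of a standard Gaussian vector. Apply Gaussian concentration to them, and McDiarmid's inequality conditionally on $(\omega,\zeta)$.

(c) By (a), the means are $c\sqrt M$-Lipschitz in $U$ for the Frobenius norm. They do not change when a column of $U$ changes sign. The Poincar\'e constant of $\mathcal{SO}(M)$ is $O(1/M)$.
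\end{proof}

By (c), it suffices to prove Result~\ref{res:gauss} in expectation. Replace $\rho$ by its means $\lambda_1,\dots,\lambda_k$ on $k$ equal quantile intervals, and modify $\Lambda$ accordingly. By (a), both sides change asymptotically by $O(k^{-1/2})$. So we may assume that $\Sigma=\sum_j\lambda_jP_j$, where $P_j$ projects on the $j$-th block of $n=M/k$ columns of $U$. We ignore the rounding of $n$, whose effect is $O(1/M)$, and write $\avg$ for the average over $j\le k$.

Consider the closed convex set
\[
\cD=\{s\in(0,\infty)^k:\avg s_j^{-1}\le1\}.
\]
Let $s\in\cD$, and let $w\in[0,\infty)^k$ satisfy $\avg(w_j+s_j^{-1})=1$. Given $U$, take $z=\omega+\xi$ with independent parts
\[
\omega\sim\cN\Big(0,\sum_jw_jP_j\Big),\qquad\xi\sim\cN\Big(0,\sum_js_j^{-1}P_j\Big).
\]
The part $\omega$ is revealed to the receiver. Define
\begin{align*}
\ell_\gamma(s)&=\tfrac12\avg\ln(s_j+\gamma),\\
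\Phi_M(s,w)&=M^{-1}I(\xi;y|U,\omega)+\ell_0(s).
\end{align*}

\emph{The dependence on $w$ is negligible.} Write $\omega=U\tilde\omega$ with $\tilde\omega$ independent of $U$, and let $\tilde\omega'$ correspond to another admissible $w'$. Let $Q$ be a rotation in a single plane that aligns $\tilde\omega'$ with $\tilde\omega$. Then $UQ$ is Haar and independent of $(\tilde\omega,\tilde\omega')$, so we may build the second model with it. The two revealed vectors are then at distance $|\|\tilde\omega\|-\|\tilde\omega'\||$, which has mean $O(1)$. The two covariances of $\xi$ differ by $O(1)$ in Frobenius norm. Lemma~\ref{lem:reg}(a) gives $\Phi_M(s,w)-\Phi_M(s,w')=O(M^{-1/2})$.

The same lemma gives local equicontinuity. Every subsequence therefore has a further subsequence along which $\Phi_M(s,w)\to\Phi(s)$ for all $(s,w)$, with $\Phi$ continuous on $\cD$. We fix such a subsequence and identify the limit.

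\emph{The limit is concave.} Let $s$ be an interior point and $w=1-\avg s_j^{-1}>0$. For $t\in\mathbb{R}^k$ near $0$ put $w_j(t)=w+s_j^{-1}-(s_j+t_j)^{-1}$. In the model $(s+t,w(t))$, the law of $z$ does not depend on $t$. Revealing $\omega$ is equivalent to revealing the output $\tilde y$ of a Gaussian channel with input $z$ and signal-to-noise ratio $s_j+t_j-(w+s_j^{-1})^{-1}>0$ on block $j$. By the chain rule,
\[
\Phi_M(s+t,w(t))=M^{-1}I(z;\tilde y|U,y)+\text{const}.
\]
For any input with finite second moment, the information through parallel Gaussian channels is jointly concave in their signal-to-noise ratios. Its partial derivatives are half the minimum mean-square errors of the coordinates \cite{GSV,PP}. So the left side is concave in $t$, with $j$-th derivative $E_j^M(t)/(2k)$, where
\[
E^M_j(t)=n^{-1}\E\|P_j(\xi-\E[\xi|U,\omega,y])\|^2\le(s_j+t_j)^{-1}.
\]
Thus $\Phi$ is locally concave, and hence concave on $\cD$.

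\subsection{Stationary equations of the potential}
The gradient of $\Phi$ has $k$ components, but rotational invariance leaves it only one degree of freedom.

\begin{lemma}\label{lem:stat}
For every $s\in\cD$ there is $\gamma\in[0,\infty]$ such that
\begin{equation}\label{super}
\Phi(s')\le\Phi(s)+\frac12\avg\frac{s_j'-s_j}{s_j+\gamma}\quad\text{for all }s'\in\cD.
\end{equation}
\end{lemma}

\begin{proof}
The set of points $s$ with this property is closed. We may therefore assume that $s$ is an interior point where $\Phi$ is differentiable. Concavity gives $E_j^M(0)\to E_j:=2k\,\partial_j\Phi(s)$. With $\mathbf{e}_j$ the $j$-th basis vector, it also gives
\begin{equation}\label{cont}
\lim_{\epsilon\downarrow0}\limsup_M\,[E_j^M(0)-E_j^M(\epsilon\mathbf{e}_j)]=0.
\end{equation}
We work at $t=0$, where $\omega$ is independent of $U$. Let $\langle\cdot\rangle$ denote expectation given $(U,\omega,y)$. For a column $u_a$ of $U$ put $\xi_a=u_a^\intercal\xi$ and $m_a=\langle\xi_a\rangle$.

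\emph{Concentration of the overlaps.} Let $O_j=n^{-1}\sum_a\xi_am_a$, the sum running over block $j$. Its mean tends to $o_j:=s_j^{-1}-E_j$. We show that $O_j\to o_j$ in $L^1$.

Let $\eta=(\xi_a)_{a\in\text{block }j}$. Observe in addition $X_u=u\eta+\beta_u$ for $u\le\epsilon$, where $\beta$ is an independent Brownian motion. Let $\hat\eta_u=\E[\eta|U,\omega,y,X_{\le u}]$, and let $\tilde\beta_u=X_u-\int_0^u\hat\eta$ be the innovation Brownian motion. By It\^o's formula,
\begin{align*}
\mathcal{L}&:=\ln\langle e^{X_\epsilon\cdot\eta-\epsilon\|\eta\|^2/2}\rangle
=\int_0^\epsilon\!\hat\eta_u\cdot dX_u-\frac12\int_0^\epsilon\!\|\hat\eta_u\|^2du\\
&=\frac12\int_0^\epsilon\hat\eta_u\cdot\eta\,du+\frac12\int_0^\epsilon\hat\eta_u\cdot(d\beta_u+d\tilde\beta_u),
\end{align*}
where $X_\epsilon$ is held fixed inside the bracket. The last two stochastic integrals have variance $O(n)$. By Bayes' rule,
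\[
\mathcal{L}=\ln P(y|U,\omega,X_\epsilon)-\ln P(y|U,\omega)+\ln\frac{dP_{X_\epsilon}}{d\cN(0,\epsilon I)}.
\]
The last term is a sum of $n$ i.i.d.\ variables of finite variance. The first two have variance $O(n)$ by Lemma~\ref{lem:reg}(b,c). Hence $(n\epsilon)^{-1}\int_0^\epsilon\hat\eta_u\cdot\eta\,du$ has vanishing variance for each fixed $\epsilon$. Since $\hat\eta$ is a martingale, Cauchy--Schwarz bounds the $L^1$ distance from this variable to $O_j$ by $(s_j^{-1}[E_j^M(0)-E_j^M(\epsilon\mathbf{e}_j)])^{1/2}$. The claim follows from \eqref{cont}.

\emph{Rotational invariance.} Take $a$ in block $i$ and $b$ in block $j\ne i$. Let $\partial$ be the derivative along the rotation $\partial u_a=u_b$, $\partial u_b=-u_a$, at fixed $\omega,y,\xi$. The logarithm of the prior density of $\xi$ has derivative $-(s_i-s_j)\xi_a\xi_b$. With $\mathcal{Z}=P(y|U,\omega)$ we get
\begin{align*}
\partial\mathcal{Z}&=-(s_i-s_j)\mathcal{Z}\langle\xi_a\xi_b\rangle,\\
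\partial m_a&=m_b-(s_i-s_j)(\langle\xi_a^2\xi_b\rangle-m_a\langle\xi_a\xi_b\rangle),\\
\partial m_b&=-m_a-(s_i-s_j)(\langle\xi_a\xi_b^2\rangle-m_b\langle\xi_a\xi_b\rangle).
\end{align*}
The Haar integral of $\partial(\mathcal{Z}m_am_b)$ is zero. Summing over $y$ and averaging over $\omega$ yields
\begin{multline*}
\E[m_b^2-m_a^2]\\=(s_i-s_j)\E[\xi_a^2\,\xi_bm_b+\xi_am_a\,\xi_b^2-\xi_am_a\,\xi_bm_b].
\end{multline*}
Now average over $a$ and $b$. The block averages of $\xi_a^2$ and $\xi_am_a$ converge in probability and have bounded moments of all orders. Therefore
\begin{align*}
o_j-o_i&=(s_i-s_j)(o_j/s_i+o_i/s_j-o_io_j)\\
&=s_j^{-1}-s_i^{-1}-(s_i-s_j)E_iE_j,
\end{align*}
that is, $E_j-E_i=(s_i-s_j)E_iE_j$. If one $E_j$ vanishes then all do, and we take $\gamma=\infty$. Otherwise $\gamma:=1/E_j-s_j$ is independent of $j$, and $\gamma\ge0$ because $E_j\le1/s_j$. In both cases \eqref{super} is the tangent plane inequality at $s$.
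\end{proof}

\subsection{Solving the stationary equations}
Let $s^*_j=1/\lambda_j$, and let $\one=(1,\dots,1)$. We claim that
\begin{equation}\label{hopf}
\Phi(s^*)=\inf_{\sigma\ge1}\Big\{\Phi(\sigma\one)+\sup_{\gamma\ge0}[\ell_\gamma(s^*)-\ell_\gamma(\sigma\one)]\Big\}.
\end{equation}
This implies Result~\ref{res:gauss}. Indeed, at $s=\sigma\one$ with equal $w_j$ the coordinates are independent, so $\Phi(\sigma\one)-\ell_0(\sigma\one)=I(Z;Y|G)=C-\Gamma(q)$ with $q=1-1/\sigma$. Substituting $u=\gamma/(1+\gamma)$ turns \eqref{hopf} into $\Phi(s^*)-\ell_0(s^*)=\RIT(\rho)$, whichever subsequence was chosen.

\noindent\textbf{Upper bound.} If $\sigma\ge\avg s_j^*$, then \eqref{super} at $\sigma\one$ gives $\Phi(s^*)\le\Phi(\sigma\one)$. This suffices, because letting $\gamma\to\infty$ shows that the supremum in \eqref{hopf} is nonnegative.

For the other values of $\sigma$, fix $\gamma_0\in[0,\infty)$ and put $e_j=1/(s^*_j+\gamma_0)$ and $\bar e=\avg e_j$. Define a path by
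\[
(s_j(t)+\gamma_0)^{-1}=(1-t)\bar e+te_j,\qquad t\in[0,1].
\]
It joins $\sigma\one$ to $s^*$, where $\sigma=1/\bar e-\gamma_0$. It stays in $\cD$ by convexity of $e\mapsto e/(1-\gamma_0e)$. As $\gamma_0$ goes from $0$ to $\infty$, $\sigma$ moves continuously from $1$ to $\avg s_j^*$, so all remaining values are covered.

At fixed $t$, the function $f(\gamma)=\avg[\dot s_j/(s_j+\gamma)]$ satisfies
\[
f'(\gamma)=\avg\Big[(e_j-\bar e)\Big(\frac{s_j+\gamma_0}{s_j+\gamma}\Big)^2\Big].
\]
The $s_j$ are ordered oppositely to the $e_j$. Chebyshev's sum inequality gives $f'\ge0$ for $\gamma<\gamma_0$ and $f'\le0$ for $\gamma>\gamma_0$. So $f$ is maximal at $\gamma_0$. By \eqref{super}, the continuous function $\Phi(s(t))-\ell_{\gamma_0}(s(t))$ has nonpositive upper right derivative. It is therefore nonincreasing, which proves ``$\le$'' in \eqref{hopf}.

\noindent\textbf{Lower bound.} We now move from $s^*$ towards a flat spectrum, and let \eqref{super} choose the direction. Start at the interior point $s^0=(1+\epsilon)s^*$ and fix a small $h>0$. At the current point $s\in\cD$, let $\gamma_0$ be given by Lemma~\ref{lem:stat}. Set
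\[
b(\gamma)=\frac{\avg s_j(s_j+\gamma)^{-2}}{\avg(s_j+\gamma)^{-2}},\qquad b(\infty)=\avg s_j,
\]
and move to $s+d$, where $d_j=h(b(\gamma_0)-s_j)$. The intervals $[\min s_j,\max s_j]$ are nested, and their length is multiplied by $1-h$ at each step. Hence the sum of $\|d\|^2$ over all steps is $O(h)$.

The weighted mean $b$ is nondecreasing, since raising $\gamma$ shifts weight towards the larger $s_j$. The function $f(\gamma)=\avg[d_j/(s_j+\gamma)]$ has derivative
\[
f'(\gamma)=h\,(b(\gamma)-b(\gamma_0))\avg(s_j+\gamma)^{-2}.
\]
So $f$ is minimal at $\gamma_0$, and $f'(0)\le0$. One step changes $\avg s_j^{-1}$ by $f'(0)+O(\|d\|^2)$. For small $h$ the iteration therefore never leaves $\cD$, and it converges to some $\sigma\one$ with $\sigma\ge1$. For every $\gamma\ge0$,
\begin{align*}
\Phi(s+d)-\Phi(s)&\le\tfrac12f(\gamma_0)\le\tfrac12f(\gamma)\\
&\le\ell_\gamma(s+d)-\ell_\gamma(s)+O(\|d\|^2),
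\end{align*}
with an error uniform in $\gamma$. Summing over the steps and using $\ell_\gamma(s^0)\ge\ell_\gamma(s^*)$ gives
\[
\Phi(s^0)\ge\Phi(\sigma\one)+\sup_{\gamma\ge0}[\ell_\gamma(s^*)-\ell_\gamma(\sigma\one)]-O(h).
\]
Bound the right side by the infimum over $\sigma$, then let $h\to0$ and $\epsilon\to0$. This proves \eqref{hopf} and Result~\ref{res:gauss}.\hfill$\square$

\section{Removing the error floor for $B<\infty$}
The next statement needs neither large sections nor a lower bound on the spectrum.

\begin{theorem}\label{res:floor}
Assume (J), $\|\Sigma\|\le K$ and $M^{-1}{\rm Tr}\,\Sigma\to1$. There are $\delta,\epsilon,c>0$, depending only on $K$, $R$ and the channel, with the following property for every $B\ge2$ and all large $L$. With probability at least $1-e^{-c\sqrt M}$, Algorithm~\ref{alg} returns $x$ from every initial message that differs from $x$ in at most $\delta L$ sections.
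\end{theorem}

The initial message may depend on $A$ and $y$, so the result applies to the output of any decoder. The proof uses a standard comparison between Haar and Gaussian matrices (cf.\ \cite{DEL}).

\begin{lemma}\label{lem:haar}
Let $X$ be the upper left $m\times k$ block of $\sqrt n\,Q$, where $Q\in\mathcal{O}(n)$ is Haar, $m\le n/2$ and $k\le3$. For large $n$, the density of $X$ is at most an absolute constant $c_0$ times the standard Gaussian density.
\end{lemma}

\begin{proof}
The first $k$ columns of $\sqrt n\,Q$ have the law of an $n\times k$ standard Gaussian matrix conditioned to have Gram matrix $nI$. By Bayes' rule the density ratio is $\psi_{n-m}(nI-X^\intercal X)/\psi_n(nI)$, where $\psi_n$ is the Wishart density with $n$ degrees of freedom. By the local limit theorem for densities, both $\sup\psi_{n-m}$ and $\psi_n(nI)$ are of order $n^{-k(k+1)/4}$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:floor}]
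Fix $x$ and a round with $\theta L=2^j$. We will choose $\epsilon$ small and then $2\delta\le\epsilon^6$, so that $\theta\le\epsilon^6$. We show that the round maps every $\hat x$ with at most $\theta L$ errors to a message with at most $\theta L/2$ errors. After the round $j=0$ no error remains.

Suppose this fails for some $\hat x$. Keep $\lfloor\theta L/2\rfloor+1\le\theta L$ wrong sections of the new estimate and correct the others, obtaining a message $x'$. Put $e=x-\hat x$ and $d=x'-x$. Then $r\cdot d\ge0$ and $x\cdot d<-\theta L/2$, so
\begin{equation}\label{bad}
\frac1{2\varphi(z_0)M'}\sum_{\mu\le M'}g_\mu[Ad]_\mu-\frac{e\cdot d}L>\frac\theta2.
\end{equation}
We bound the probability of \eqref{bad} for a fixed pair $(\hat x,x')$.

Since $\|A\|^2\le KB$, concentration on the sphere of $\mathbb{R}^N$ and polarization show that
\[
\big|M^{-1}\|Av\|^2-L^{-1}\|v\|^2\big|\le\epsilon L^{-1}\|v\|^2
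\]
for all $v\in{\rm span}(x,e,d)$, except with probability $O(e^{-c\epsilon^2M/K})$. This event depends only on $V$; fix a $V$ for which it holds. Apply Lemma~\ref{lem:haar} to $U$. At the cost of a factor $c_0$ in probability, the first $M'$ rows of $(Ax,Ae,Ad)$ may be replaced by i.i.d.\ centered Gaussian rows $(z,\Delta,D)$ whose covariance is the Gram matrix divided by $M$.

Here ${\rm Var}\,z=1+O(\epsilon)$, while $\Delta$ and $D$ have variance at most $3\theta$. Every vector in ${\rm span}(e,d)$ is supported on at most $2\theta L$ sections. So every linear combination of $\Delta$ and $D$ has correlation $O(\epsilon+\sqrt\theta)=O(\epsilon)$ with $z$. Consequently the conditional density $f$ of $z$ given $(\Delta,D)$ is uniformly bounded and Lipschitz, and $f(z_0)=\varphi(z_0)+O(\epsilon)$ in $L^2$.

We have $g=\phi(y)1\{|z-z_0-\Delta|\le h\}$, with $h\le\epsilon^2<a/2$. If $|\Delta|\le h$, then (J) gives
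\begin{align*}
\E[g|\Delta,D]&=\int_{\Delta-h}^{\Delta+h}{\rm sign}(t)f(z_0+t)\,dt\\
&=2\Delta f(z_0)+O(h^2).
\end{align*}
If $|\Delta|>h$, both $\E[g|\Delta,D]$ and $2\Delta f(z_0)$ are $O(\Delta^2/h)$. Hence
\begin{align*}
\E[gD]&=2\varphi(z_0)\E[\Delta D]+O(\epsilon\theta+h^2\sqrt\theta+\theta^{3/2}/h)\\
&=2\varphi(z_0)\,e\cdot d/L+O(\epsilon\theta).
\end{align*}
Fix $\epsilon$ so small that the left side of \eqref{bad} has mean at most $\theta/4$. Since $P(g\ne0|\Delta,D)=O(h)$, we have $\E|gD|^i\le i!\,h\,(c_1\sqrt\theta)^i$ for $i\ge2$. Bernstein's inequality bounds the probability of \eqref{bad} by
\[
\exp\Big(-\frac{c_2M\theta^2}{h\theta+\theta^{3/2}}\Big)\le e^{-c_2\epsilon M\sqrt\theta/2}.
\]
In the original model, \eqref{bad} thus has probability $O(e^{-c_3M\sqrt\theta})$, where $c_3>0$ depends only on $K$ and the channel.

There are at most $(3B/\theta)^{2\theta L}$ pairs $(\hat x,x')$. The logarithm of this number is $O(MR\,\theta\ln(1/\theta))$, uniformly in $B\ge2$. For small $\delta$ it is at most $c_3M\sqrt\theta/2$. A union bound over the pairs and the $O(\ln L)$ rounds finishes the proof, because $\theta\ge1/L$.
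\end{proof}

\section{The threshold and the criterion as $B\to+\infty$}

\begin{theorem}\label{res:main}
Assume (H1) and (H2). The following hold for every sufficiently large fixed $B$, as $L\to\infty$.

(i) If $R<\RIT(\rho)$ and $\delta>0$ are given in advance, the first stage of the decoder makes at most $\delta L$ section errors with probability tending to one.

(ii) If $R<\RIT(\rho)$ and (J) holds, the two-stage decoder returns $x$ with probability tending to one.

(iii) If $R>\RIT(\rho)$, the expected fraction of wrong sections of any decoder is eventually at least $\frac12(1-\RIT(\rho)/R)$.
\end{theorem}

\begin{proof}
Take $B$ large enough that $M\le N/2$. We first treat regular channels.

\noindent\textbf{Achievability.} Choose $R<R'<R''<\RIT(\rho)$. For large $B$ we have $\RIT(\rho_B)>R''$. By Result~\ref{res:gauss}, $\sI(0,\Sigma)\ge MR''$ with probability tending to one. Fix such a $U$, and fix $x$.

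Let $\theta=|T|/L\ge\delta$, and let $x'$ differ from $x$ exactly on $T$. The vectors $x_{T^c},x_T,x'_T$ are orthogonal. Apply Lemma~\ref{lem:haar} to $V$. At the cost of a factor $c_0$ in probability, their images under $A$ may be replaced by independent centered Gaussians with covariances $(1-\theta)\Sigma$, $\theta\Sigma$, $\theta\Sigma$.

In this Gaussian model $Ax'_T$ is independent of $(y,Ax_{T^c})$, so \eqref{idens} gives $\E e^{\imath_T(x')}=1$. By Markov's inequality, $x'$ passes the test for $T$ with probability at most $c_0e^{-\theta MR'}$. There are at most $B^{|T|}=e^{\theta M(R+o(1))}$ such messages $x'$.

For the true message, write the Gaussian codeword as a sum of $L$ i.i.d.\ vectors $\zeta_l\sim\cN(0,\Sigma/L)$. The chain rule gives
\[
\E\,\imath_T(x)=\sum_{l\le|T|}I(\zeta_l;y|\zeta_{l+1},\dots,\zeta_L).
\]
By independence and exchangeability the terms are nonincreasing in $l$. All $L$ of them add up to $\sI(0,\Sigma)$, so $\E\,\imath_T(x)\ge\theta MR''$. By Lemma~\ref{lem:reg}(b) with $\kappa=K/\delta$, the true message fails the test for $T$ with probability at most $8c_0e^{-cM}$. The constant $c>0$ does not depend on $B$.

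The probability of more than $\delta L$ errors is therefore at most
\[
c_02^L\big(8e^{-cM}+e^{-\delta M(R'-R-o(1))}\big).
\]
Since $L/M\to R/\ln B$, this vanishes for large $B$. This proves (i).

\noindent\textbf{Converse.} The law $p(\cdot|0,\Sigma)$ depends only on $A$, so
\[
I(x;y|A)\le\E\ln\frac{\Pout(y|Ax)}{p(y|0,\Sigma)}.
\]
The logarithm is bounded in absolute value by $M\ln(1/w_0)$. By Lemmas~\ref{lem:reg}(b) and \ref{lem:haar} and Result~\ref{res:gauss}, it equals $M(\RIT(\rho_B)+o(1))$ in probability. Hence
\begin{equation}\label{conv}
\limsup_LM^{-1}I(x;y|A)\le\RIT(\rho_B).
\end{equation}
Apply Fano's inequality to each section. The expected fraction of errors is at least $1-\RIT(\rho_B)/R-\ln2/\ln B-o(1)$, which gives (iii).

\noindent\textbf{General channels.} Fix $\epsilon>0$. Quantize $Y$ by a fine finite partition, and replace the result by a uniform symbol with small probability. This gives a regular degraded output $Y'$ with $I(Z;Y|Y')=C-I(Z;Y')\le\epsilon$. For every $q$,
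\[
0\le I(Z;Y|G)-I(Z;Y'|G)=I(Z;Y|Y',G)\le\epsilon.
\]
As $\RIT(\rho)=\inf_q\{I(Z;Y|G)+F_\rho(q)\}$, degrading lowers $\RIT$ by an amount in $[0,\epsilon]$. Thus (i) holds in general.

For the converse, memorylessness gives
\[
I(x;y|A)\le I(x;y'|A)+\sum_\mu[I(z_\mu;y_\mu)-I(z_\mu;y'_\mu)].
\]
The codeword is spherically symmetric and $\|z\|^2/M\to1$ in probability. So the common law of the $z_\mu$ tends to $\cN(0,1)$ in total variation, and its fourth moment is bounded. It follows that $I(z_\mu;y'_\mu)\to I(Z;Y')$. By (H2) we also have $I(z_\mu;y_\mu)\le\E D(\Pout(\cdot|z_\mu)\|P_Y)\to C$. The sum is at most $M(\epsilon+o(1))$, so \eqref{conv} and (iii) hold in general.

Finally, (ii) follows from (i) by taking the $\delta$ of Result~\ref{res:floor}, which does not depend on $B$.
\end{proof}

The proof of \eqref{conv} uses only that $x$ is independent of $A$ and has squared norm $L$. So no power allocation or outer code chosen independently of $A$ can improve on $\RIT$. We can now decide which spectra lose nothing.

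\begin{theorem}\label{res:crit}
Assume (H1) and (H2).

(a) $\RIT(\rho)=C$ if and only if
\begin{equation}\label{crit}
\Gamma(q)\le F_\rho(q)\quad\text{for all }q\in[0,1).
\end{equation}
This always holds for the flat spectrum $\rho=\delta_1$.

(b) If $\E[Z|Y]$ is not almost surely zero, \eqref{crit} holds only for $\rho=\delta_1$.

(c) If $\E[Z|Y]=0$ almost surely, \eqref{crit} holds for every $\rho$ of mean one supported in $[1-1/\sqrt5,\,1+1/\sqrt5]$.

(d) Let $W$ have a finite input alphabet $\mathcal{X}$. For every $\rho$ allowed by (H1) there is a quantizer $\pi$ with finitely many steps for which $\RIT(\rho)$ is the Shannon capacity of $W$.
\end{theorem}

\begin{proof}
(a) The equivalence follows from \eqref{RIT}, since $\Gamma(0)=F_\rho(0)=0$. For the flat spectrum, $F_{\delta_1}(q)=-\frac12\ln(1-q)=I(G;Z)\ge\Gamma(q)$.

(b) Let $\chi=\E(\E[Z|Y]^2)>0$. Since $\E[G|Y]=\sqrt q\,\E[Z|Y]$, the variable $G$ can be estimated from $Y$ with mean-square error $1-q\chi$. The Gaussian rate-distortion bound gives $\Gamma(q)\ge q\chi/2$.

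If $\rho\ne\delta_1$, strong concavity of the logarithm gives $\frac12\int\ln(1+u(\lambda-1))d\rho\le-cu^2$, with $c={\rm Var}_\rho(\lambda)/(4K^2)>0$. For $q\le1/2$ we get $F_\rho(q)\le\max_u(uq-cu^2)\le q^2/(4c)$. So \eqref{crit} fails for small $q$.

(c) Let $H_i$ be the orthonormal Hermite polynomials and $b_i=\E(\E[H_i(Z)|Y]^2)\le1$. Mutual information is at most $\chi^2$-information, and $\E[H_i(G)|Z]=q^{i/2}H_i(Z)$. Therefore
\begin{equation}\label{herm}
\Gamma(q)\le\sum_{i\ge1}b_iq^i.
\end{equation}
Here $b_1=0$, so $\Gamma(q)\le q^2/(1-q)$. By concavity in $\lambda$, every $u\in[0,1]$ satisfies
\[
F_\rho(q)\ge\tfrac14\ln(1-u^2/5)-\tfrac12\ln(1-uq).
\]
For $q\le1/5$ take $u=5q$. The right side is then $-\frac14\ln(1-5q^2)\ge\frac54q^2\ge\Gamma(q)$. For $q\ge1/5$ take $u=1$. The right side minus $\Gamma(q)$ is then $\frac14\ln\frac45+I(G;Z|Y)$. This is nondecreasing in $q$ by data processing, and we have just seen that it is nonnegative at $q=1/5$.

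(d) We have $\frac12\int\ln(1+u(\lambda-1))d\rho\ge-K^4u^2/4$. Taking $u=q/K^4$ gives $F_\rho(q)\ge q^2/(4K^4)$. Taking $u=1$ gives a $q_1<1$ such that $F_\rho(q)\ge\ln|\mathcal{X}|\ge\Gamma(q)$ for $q\ge q_1$, whatever the quantizer.

Partition $[0,1)$ into intervals whose lengths form an optimal input law of $W$. Let $t(z)=P(|Z|\le|z|)$, and let $\pi_n(z)$ be the label of the interval containing the fractional part of $n\,t(z)$. Then $\pi_n$ is even and $\pi_n(Z)$ has the optimal law. For odd $i$ we have $b_i=0$. For even $i\ge2$, $H_i(Z)$ is a centered integrable function of the uniform variable $t(Z)$. Fej\'er's lemma on periodic averages gives $\E[H_i(Z)|\pi_n(Z)]\to0$, and so $b_i\to0$ as $n\to\infty$. For large $n$, \eqref{herm} and dominated convergence yield
\[
\Gamma(q)\le q^2\sum_{i\ge2}b_iq_1^{i-2}\le\frac{q^2}{4K^4}\quad\text{for all }q\le q_1.\qedhere
\]
\end{proof}

A binary input channel with $C>0$ and a single quantization threshold has $\E[Z\phi(Y)]=2\varphi(z_0)\ne0$. Part (b) therefore proves the criterion of \cite{LFBH}, under (H1), for the erasure, symmetric and Z channels studied there. Now keep the erasure or symmetric channel and replace ${\rm sign}(z)$ by ${\rm sign}(|z|-z_0)$, where $z_0$ is the median of $|Z|$. Then $C$ is still the Shannon capacity, but $\E[Z|Y]=0$. By (c) and Result~\ref{res:main}(ii), the uniform spectrum on $[3/5,7/5]$ achieves every rate below capacity with vanishing block error. This is a counterexample to the ``only if'' part of \cite[Result~1]{LFBH}.

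The first stage of our decoder takes exponential time. Whether $\RIT(\rho)$ can be reached efficiently for every spectrum and channel is not settled here.

\end{document}
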